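# The Number of Gaussian Components Needed to Represent Circulation in Variational Path Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational smoothing of an $n$-dimensional hidden diffusion by processes whose marginals are mixtures of $k$ Gaussians with constant weights, using the closed-form drift of Sutter, Ganguly and Koeppl. This drift has no term for circulation, that is, for motion that leaves the marginals unchanged. For uniformly elliptic models we show that rapidly orbiting components produce circulation nevertheless. In the limit, $\lfloor n/2\rfloor+1$ components reproduce any linear circulation of a Gaussian, and $O(n^{d-1})$ reproduce any polynomial one of fixed degree $d\ge2$.

This order is optimal even for approximation. There are signals with isotropic noise, standard normal marginals and a dimension-free Lipschitz constant for which, under absent or weak observations, $o(n^{d-1})$ components do asymptotically no better than one. This remains true if every component may have an arbitrary affine drift. In this setting, with normalized nonlinearity and $k=\lfloor n^\alpha\rfloor$ for a non-integer $\alpha>1$, the worst-case relative entropy per coordinate and unit time converges to $1/(4\lceil\alpha\rceil+4)$. In the same examples, exponentially many components are needed if their kinetic energy per coordinate is bounded.

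## 1 Introduction

A hidden diffusion is the solution of a stochastic differential equation (SDE) that is seen only through noisy measurements. Its posterior is a law on path space, which has to be approximated in all but the simplest cases. Variational methods choose an approximating SDE by minimizing relative entropy. Archambeau et al. (2007) used linear SDEs. Building on Brigo (2000), Sutter, Ganguly and Koeppl (2016) prescribed the marginals instead, for example as mixtures of $k$ Gaussians, and found a closed-form drift that produces them. Smoothing then becomes a finite-dimensional optimal control problem. Such mixtures have since been used for transition path sampling (Du et al., 2024) and latent SDEs (Boufalis et al., 2026).

In dimension $n\ge2$ the marginals do not determine the drift, since one may add a circulation. Sutter et al. point out this freedom and use it to obtain their closed form. Smith et al. (2026) showed that fixing the choice in advance can cost an unbounded amount of relative entropy, and they added a polynomial circulation as a correction. Bartosh and Naesseth (2026) learn the correction. These results concern a single Gaussian. Approximation bounds for mixture densities, such as those of Ma et al. (2024), do not address the loss, because the target density may already be Gaussian. To our knowledge, no earlier work determines how much of the loss $k$ components can recover.

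This article answers that question in high dimension. Components moving quickly along small closed curves have almost no effect on the density, but they carry a current. For uniformly elliptic models, including those with state-dependent noise, this reproduces every circulation of degree $d\ge2$ with $2d\binom{n+d-2}{d-1}$ components.

The main result is a matching lower bound. For fixed $d\geq 2$ we construct Lipschitz signals with Gaussian marginals whose error, without observations, is $(1+o(1))nT/(4d)$ on $[0,T]$ whenever $k=o(n^{d-1})$. The error is zero once $k$ exceeds a constant times $n^{d-1}$. The lower bound imposes no size restriction on the parameters. It covers the affine component drifts of Boufalis et al., and a version of it covers mixtures of the polynomial corrections of Smith et al. The sharp constants are proved for constant isotropic noise and for observation functions with $\sup|h|^2=o(n)$.

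The construction adapts the idea of steering by sinusoids (Murray and Sastry, 1993). The lower bound follows the algebraic counting method of Vitushkin and Warren; see Warren (1968), Yomdin and Comte (2004), and Zhang and Kileel (2023). Two further difficulties arise here: the mixture chooses the measure in which its own error is evaluated, and the count must not lose a logarithm. The resulting staircase resembles the one found for random feature regression by Ghorbani et al. (2021).

Section 2 fixes the setting and introduces a rotating Ornstein–Uhlenbeck process as a running example. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 draws a consequence for parameter inference, and Section 6 concludes. The longer proofs are in the appendices.

*Notation.* The standard normal density on $\mathbb R^n$ is $\gamma$, and $\mathrm{KL}$ is relative entropy. For a density $p$ we write $\|v\|_p^2=\int|v|^2p$ and $\mathcal I(p)=\|\nabla\log(p/\gamma)\|_p^2$. The Frobenius norm is $\|\cdot\|_F$. Asymptotic statements refer to $n\to\infty$ with the degrees fixed, unless another limit is named.

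## 2 Model setup

On $[0,T]$, the signal and the observation are
$$
dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0\sim\rho_0,\qquad Y_t=\int_0^th(X_s)\,ds+B_t,
$$
where $X_0$ and the Brownian motions $W,B$ are independent.

**Assumption 1.** The maps $f$ and $\sigma$ are globally Lipschitz, $\sigma$ is $C^2$, and $a=\sigma\sigma^\top$ is uniformly positive definite. The function $h$ is $C^2$. It and its first two derivatives have polynomial growth, as does $\log\rho_0$.

This assumption is in force throughout. Let $\Pi$ be the law of $X$, and let $\Lambda_y$ be the pathwise version of the likelihood $\exp(\int h\cdot dy-\frac12\int|h|^2dt)$. We fix a continuous path $y$ with $y_0=0$ and $\mathbb E_\Pi\Lambda_y<\infty$. The posterior is $d\Pi^y\propto\Lambda_y\,d\Pi$.

Let $Q$ be the law of a diffusion with noise $\sigma$, drift $u$, generator $\mathcal A^u$ and marginals $p_t$. The standard formulas (Sutter et al., 2016, Section 3; Léonard, 2012) are
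$$
\mathrm{KL}(Q\|\Pi^y)=\mathrm{KL}(Q\|\Pi)-\mathbb E_Q\log\Lambda_y+\log\mathbb E_\Pi\Lambda_y, \tag{1}
$$
$$
\mathrm{KL}(Q\|\Pi)=\mathrm{KL}(p_0\|\rho_0)+\frac12\int_0^T\|a^{-1/2}(u-f)\|_{p_t}^2\,dt, \tag{2}
$$
$$
-\mathbb E_Q\log\Lambda_y=\int_0^T\!\!\int\big(y_t\cdot\mathcal A^uh+\tfrac12|h|^2\big)p_t\,dx\,dt-y_T\cdot\!\int hp_T\,dx. \tag{3}
$$

A *circulation* of a density $p$ is a vector field $w$ with $\operatorname{div}(wp)=0$.

**Definition 2.** Take at most $k$ components. Component $\ell$ consists of:

- a constant weight $\nu_\ell>0$, with $\sum_\ell\nu_\ell=1$;
- a curve $p^\ell_t=\mathcal N(m^\ell_t,S^\ell_t)$, with $m_t^\ell$ and $S_t^\ell\succ0$ Lipschitz in $t$;
- a polynomial circulation $w_t^\ell$ of $p_t^\ell$ of degree at most $r$, with bounded measurable coefficients.

Put
$$
v^\ell=\dot m^\ell+\tfrac12\dot S^\ell(S^\ell)^{-1}(x-m^\ell)+w^\ell,\qquad p=\sum_\ell\nu_\ell p^\ell,\qquad J=\sum_\ell\nu_\ell v^\ell p^\ell,\qquad v=J/p,
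$$
$$
u=v+\tfrac12\operatorname{div}a+\tfrac12a\nabla\log p. \tag{4}
$$
Let $\mathcal Q_k^r$ be the set of laws of the diffusions with drift (4), noise $\sigma$ and initial density $p_0$. Define
$$
V_k^r=\inf_{Q\in\mathcal Q_k^r}\mathrm{KL}(Q\|\Pi^y),\qquad V_k=V_k^0 .
$$

We call $J$ the *current*. The curve $p_t$ solves the forward equation of (4), with $\iint(|u|+\|a\|_F)p<\infty$. By the superposition principle (Trevisan, 2016), any such curve is the family of marginals of a weak solution. That solution is unique because the coefficients are locally Lipschitz.

A circulation of degree zero vanishes. Thus $\mathcal Q_k^0$ is the closed-form family of Sutter et al. (2016, Section 4.1), written in terms of means and covariances. We optimize over its initial state as well. For constant noise, $\mathcal Q_k^1$ allows each component any affine drift compatible with its marginals.

Our examples have the form
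$$
f(x)=-x+b(x),\qquad\sigma=\sqrt2\,I_n,\qquad\rho_0=\gamma,\qquad\operatorname{div}b=0,\qquad x\cdot b(x)=0, \tag{5}
$$
with $b$ smooth and Lipschitz. Every marginal of $\Pi$ is then $\gamma$. For $h=0$, the variational problem with one Gaussian marginal and a free drift therefore has value zero.

**Lemma 3.** *In the model (5), every $Q\in\mathcal Q_k^r$ satisfies*
$$
\mathrm{KL}(Q\|\Pi)=\frac{\mathrm{KL}(p_0\|\gamma)+\mathrm{KL}(p_T\|\gamma)}2+\frac14\int_0^T\big(\|v_t-b\|_{p_t}^2+\mathcal I(p_t)\big)\,dt .
$$

*Proof.* This is the familiar splitting into current and osmotic parts; see Chen et al. (2016). Insert $u-f=(v-b)+\nabla\log(p/\gamma)$ into (2). Integration by parts gives
$$
\int b\cdot\nabla\log(p/\gamma)\,p=0,\qquad\int v\cdot\nabla\log(p/\gamma)\,p=\frac d{dt}\mathrm{KL}(p_t\|\gamma).\qquad\square
$$

### 2.1 Example: Rotating Ornstein–Uhlenbeck process

Take $b(x)=\Omega x$ in (5), where $\Omega$ is antisymmetric with singular values $\omega_1\ge\dots\ge\omega_n$. Up to scaling, the planar case is the spiral studied by Smith et al. (2026) and by Bartosh and Naesseth (2026). Its marginals carry no information about $\Omega$.

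## 3 Circulation generated by moving components

Define
$$
N(n,0)=1,\qquad N(n,1)=\lfloor n/2\rfloor+1,\qquad N(n,d)=2d\binom{n+d-2}{d-1}\quad(d\ge2).
$$

**Theorem 4.** *Let $Q$ be as in Definition 2, with $K$ components whose circulations have degrees at most $d_1,\dots,d_K$. Then*
$$
V_k\le\mathrm{KL}(Q\|\Pi^y)\qquad\text{for }k\ge\sum_{\ell=1}^KN(n,d_\ell).
$$
*A component whose circulation is affine, with linear part of rank at most $2s$ at all times, may be counted as $s+1$ in this sum.*

The construction is given in Appendix A. In a linear model with constant noise and Gaussian initial law, the posterior lies in $\mathcal Q_1^1$. Hence the original closed form has value zero on every such model with $\lfloor n/2\rfloor+1$ components. Every quadratic circulation needs at most $4n$.

We next compare the closed form with an arbitrary drift. For a law $Q$ with marginals $\mathcal N(m_t,S_t)$, measure the nonlinearity of $f$ by
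$$
\mathcal E(Q)=\int_0^T\mathbb E_Q\big\|\big(\nabla f(X_t)-\mathbb E_Q\nabla f(X_t)\big)S_t^{1/2}\big\|_F^2\,dt\ \le\ \operatorname{Lip}(f)^2\int_0^T\operatorname{tr}S_t\,dt .
$$

**Theorem 5.** *Let $\sigma=\sqrt2I_n$ and $d\ge2$. Let $Q$ be any diffusion with this noise, with $\mathrm{KL}(Q\|\Pi)<\infty$, and with Gaussian marginals whose parameters $m_t$ and $S_t\succ0$ are Lipschitz. Then*
$$
V_k\le\mathrm{KL}(Q\|\Pi^y)+\frac{\mathcal E(Q)}{4d}\qquad\text{for }k\ge N(n,d-1).
$$

*Proof.* We use Hermite truncation, as in Smith et al. (2026). Write the drift as $u=u_0+w$, where $u_0$ is the affine drift (4) without circulation. By the forward equation, $w_t$ is orthogonal in $L^2(p_t)$ to the gradients of test functions for almost every $t$. By a cutoff, it is also orthogonal to the gradients of polynomials and of $h$.

Let $\bar w_t$ be its projection onto polynomial fields of degree less than $d$. The gradient maps the Hermite space of order $j+1$ into fields of order $j$. Hence $\bar w_t$ is again orthogonal to all polynomial gradients, so it is a circulation. Replacing $w$ by $\bar w$ leaves (3) unchanged.

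Let $f_j$ be the Hermite component of $f$ of order $j$ under $p_t$. Then
$$
\|u_0+\bar w-f\|_{p_t}^2\le\|u-f\|_{p_t}^2+\sum_{j\ge d}\|f_j\|_{p_t}^2 .
$$
The integrand of $\mathcal E(Q)$ equals $\sum_{j\ge2}j\|f_j\|_{p_t}^2$, so (2) increases by at most $\mathcal E(Q)/(4d)$.

Finally, set $\bar w_t=0$ whenever its coefficients exceed a level $M$, apply Theorem 4, and let $M\to\infty$. $\square$

### 3.1 Example: Rotating Ornstein–Uhlenbeck process

For the running example, the error is comparable to that of the best approximation of $\Omega$ of rank $2k-2$.

**Proposition 6.** *For $b(x)=\Omega x$ and $h=0$,*
$$
\frac{T}{8+144\,\omega_1^2}\sum_{i>2k-2}\omega_i^2\ \le\ V_k\ \le\ \frac T4\sum_{i>2k-2}\omega_i^2 .
$$
*In particular, $V_k=0$ if and only if $k\ge1+\frac12\operatorname{rank}\Omega$, so $N(n,1)$ cannot be reduced.*

See Appendix B for the proof.

**Remark.** In the model (5) with $h=0$ and $b\ne0$, the value zero is never attained in $\mathcal Q_k^0$. By Lemma 3, attaining it would force $p_t=\gamma$ and $v=b$. Distinct Gaussian densities are linearly independent, so every component would equal $\gamma$, giving $v=0$. Thus the control problem can lack a minimizer already for $n=k=2$.

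## 4 Lower bounds in high dimension

The next theorem is the main result.

**Theorem 7.** *Fix $d\ge2$. There is a constant $C_d$ and, for every large $n$, a model (5) with $b$ bounded, $\operatorname{Lip}(b)\le C_d$ and $\mathcal E(\Pi)=nT$, such that the following hold for $h=0$, uniformly in $T>0$.*

1. *If $0\le r<d$ and $k=o(n^{d-\max(r,1)})$, then*
$$
V_k^r=(1+o(1))\,\frac{nT}{4d}.
$$
*The stationary process with drift $-x$, which ignores $b$, already achieves this error.*
2. *If $k\ge N(n,d)+1$, then $V_k=0$.*

Appendix C contains the proof. The threshold for the closed form thus has order exactly $n^{d-1}$, and arbitrary affine component drifts do not lower that order. For $d\ge3$, the theorem also shows that the constant $1/(4d)$ in Theorem 5 is optimal.

### 4.1 Observations and the worst-case error

Bounded observation functions change the error by a controlled amount.

**Lemma 8.** *Let $\vartheta=T\sup|h|^2<\infty$, and let $\bar V$ be the value of $V_k^r$ for $h=0$. For every $q>1$,*
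$$
(1-1/q)\,\bar V-(q+2)\vartheta\ \le\ \mathbb E_YV_k^r\ \le\ \bar V+3\vartheta .
$$

*Proof.* For a fixed path $x$, the variable $\log\Lambda_Y(x)$ is the sum of $\int h(x_t)\cdot dB_t$ and a term in $[-3\vartheta/2,\vartheta/2]$. The integral is centered Gaussian with variance at most $\vartheta$. Therefore
$$
\mathbb E_Y\log\Lambda_Y\ge-\tfrac32\vartheta,\qquad\mathbb E_Y\Lambda_Y^q\le e^{q^2\vartheta}\ \ (q\ge1),\qquad\mathbb E_Y\Lambda_Y^{-1}\le e^{2\vartheta}. \tag{6}
$$
For the upper bound, average (1) over $Y$ with $Q$ fixed, and apply Jensen's inequality.

For the lower bound, insert into (1) the entropy inequality
$$
q\,\mathbb E_Q\log\Lambda_y\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi\Lambda_y^q, \tag{7}
$$
together with $\log\mathbb E_\Pi\Lambda_y\ge\mathbb E_\Pi\log\Lambda_y$. Take the infimum over $Q$, and average using (6) and Jensen's inequality. $\square$

Taking $q=2$ shows that the expected error in Theorem 7(1) remains of order $nT$ when $\sup|h|^2\le n/(64d)$. This allows every coordinate to be observed through a bounded sensor with a small fixed gain. For weaker observations we obtain the exact constant.

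**Corollary 9.** *Let $\mathcal M_n$ be the set of signals with Lipschitz drift, $\sigma=\sqrt2I_n$, all marginals equal to $\gamma$, and $\mathcal E(\Pi)\le nT$. Suppose that $\sup|h|^2=o(n)$. If $k=\lfloor n^\alpha\rfloor$ with $\alpha>1$ not an integer, then*
$$
\lim_{n\to\infty}\ \sup_{\mathcal M_n}\ \frac{\mathbb E_YV_k}{nT}=\frac1{4(\lceil\alpha\rceil+1)} .
$$
*The same limit holds for $V_k^1$.*

*Proof.* Put $d=\lceil\alpha\rceil+1\ge3$. Then $k=o(n^{d-1})$, and $k\ge N(n,d-1)$ for large $n$. For $h=0$, combine Theorem 7 with Theorem 5 applied to $Q=\Pi$. For general $h$, apply Lemma 8, letting first $n$ and then $q$ tend to infinity. $\square$

### 4.2 Components of bounded speed

The construction behind Theorem 4 uses large controls. To see that it must, define the kinetic energy of the components as
$$
\mathcal K=\int_0^T\sum_\ell\nu_\ell\|v_t^\ell\|_{p_t^\ell}^2\,dt .
$$

**Theorem 10.** *For the models of Theorem 7 there is $c_d>0$ such that, for large $n$, every $k$ and every $Q\in\mathcal Q_k^1$,*
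$$
\mathrm{KL}(Q\|\Pi)+T\log k\ \ge\ c_d\,nT\,\min\{1,\ nT/\mathcal K\}.
$$

This is proved in Appendix D. If $\mathcal K=O(nT)$, an error $o(nT)$ requires $k\ge e^{cn}$ for some $c>0$.

## 5 Parameter inference

For a family of priors $\Pi_\kappa$, the EM-type algorithm of Sutter et al. (2016) seeks a minimizer of
$$
\mathcal F_k(\kappa)=\inf_{Q\in\mathcal Q_k^0}\big\{\mathrm{KL}(Q\|\Pi_\kappa)-\mathbb E_Q\log\Lambda_Y\big\}.
$$
They leave the consistency of the estimator open. For the global minimizer, the running example shows that it can fail for any given $k$.

**Proposition 11.** *Let $n\ge2k+1700$ be even, and let $\Omega$ consist of $n/2$ planar rotations by a right angle. Consider (5) with $b(x)=\kappa\Omega x$, where $\kappa\in\{0,1\}$, and let $h(x)=\sin x_1$. If the true parameter is $1$, then $\mathcal F_k(0)<\mathcal F_k(1)$ with probability at least $1-2e^{-T}$. The exact maximum likelihood estimator is consistent as $T\to\infty$.*

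*Proof.* By (6) and Markov's inequality, with the stated probability,
$$
\log\mathbb E_{\Pi_1}\Lambda_Y^2\le5T,\qquad\log\mathbb E_{\Pi_0}\Lambda_Y^{-1}\le3T.
$$
The choice $Q=\Pi_0$ gives $\mathcal F_k(0)\le3T$. Proposition 6 and (7) with $q=2$ give
$$
\mathcal F_k(1)\ge\frac{(n-2k+2)T}{304}-\frac52T>3T .
$$

The unit increments of $Y$ are stationary and ergodic. The covariance of two consecutive increments is
$$
e^{-1}\int_0^1\!\!\int_1^2\sinh\big(e^{-(t-s)}\cos\kappa(t-s)\big)\,dt\,ds,
$$
which is strictly smaller for $\kappa=1$. The two laws of $Y$ on $[0,\infty)$ are therefore mutually singular. Their likelihood ratio eventually selects the true one almost surely. $\square$

## 6 Conclusion

The closed-form mixture drift can approximate every polynomial circulation of a Gaussian. In the worst case this takes exactly $\lfloor n/2\rfloor+1$ components for linear circulations, and order $n^{d-1}$ components for fixed degree $d\ge2$. In the examples of Theorem 7, allowing arbitrary affine component drifts does not change that order, while bounding the speed makes the number exponential.

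The drifts in Theorem 7 are obtained by a probabilistic argument, and explicit examples would be of interest. The sharp constant under strong observations, and the case in which $d$ grows with $n$, remain open.

## Appendix A. Proof of Theorem 4

Consider one component $\varphi=\mathcal N(m_t,S_t)$ with a circulation $w_t$ of degree at most $d$. Write $\xi=-\nabla$. There is a unique polynomial field $G_t$ of degree at most $d$ with $w_t\varphi=G_t(\xi)\varphi$. The circulation condition becomes the polynomial identity
$$
\xi\cdot G_t(\xi)=0. \tag{8}
$$

Let $\varphi_{\mu,\delta}=\mathcal N(m+\mu,S+\delta)$. Its Taylor series in $(\mu,\delta)$ is $\exp(\mu\cdot\xi+\frac12\xi^\top\delta\xi)\varphi$. Without circulation, its current is
$$
\big(\dot m+\dot\mu+\tfrac12(\dot S+\dot\delta)\xi\big)\varphi_{\mu,\delta}.
$$
We replace $\varphi$ by equally weighted components whose perturbations $(\mu,\delta)$ are $O(\varepsilon)$ and depend on a fast phase $\theta$. The *fast current* is the part of their average current that comes from differentiating the phase. A prime denotes $\partial_\theta$.

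**Step 1: degree one.** By (8), $G(\xi)=\Omega\xi$ with $\Omega$ antisymmetric. If its rank is at most $2s$, we can write
$$
\Omega=\tfrac12\sum_{j=1}^s(e_jc_j^\top-c_je_j^\top)
$$
for suitable vectors $c_j,e_j$. Let $\Phi(\theta)$ be the matrix with columns $c_j\cos\theta+e_j\sin\theta$.

Choose $U_1,\dots,U_{s+1}\in\mathbb R^s$ with average zero and with the average of $U_iU_i^\top$ equal to $I_s$. The vertices of a suitably scaled regular simplex have these properties. Set
$$
\mu_i=\varepsilon\Phi U_i,\qquad\delta_i=-\varepsilon^2\Phi\Phi^\top,\qquad\theta=t/\varepsilon^2 .
$$
The term of order $\varepsilon^{-1}$ in the fast current averages to zero. The term of order one is
$$
\big(\Phi'\Phi^\top-\tfrac12(\Phi\Phi^\top)'\big)\xi\,\varphi=\Omega\xi\,\varphi .
$$

**Step 2: one loop for $d\ge2$.** Given vectors $c,e$ and symmetric matrices $A_1,\dots,A_{d-1}$, put
$$
\mu(\theta)=\varepsilon c\cos\theta+\varepsilon^{2d-2}e\sin\theta,\qquad\delta(\theta)=2\sum_{j=1}^{d-1}\varepsilon^{2d-1-j}A_j\sin j\theta .
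$$
Place $2d$ components at the phases $\theta=t/\varepsilon^{2d-1}+\pi i/d$, for $1\le i\le2d$. We need the terms up to order $\varepsilon^{2d-1}$ in the average of
$$
(\mu'+\tfrac12\delta'\xi)\exp(\mu\cdot\xi+\tfrac12\xi^\top\delta\xi).
$$

Terms that are at least quadratic in $(e,A_1,\dots,A_{d-1})$ are $O(\varepsilon^{2d})$. The remaining terms up to order $\varepsilon^{2d-1}$ are trigonometric polynomials of degree less than $2d$. Their average over the components therefore equals their mean $\langle\cdot\rangle$ over the circle.

Write $L=c\cdot\xi$. The terms containing neither $e$ nor an $A_j$ come from $-\varepsilon c\sin\theta\,\exp(\varepsilon L\cos\theta)$ and have mean zero. The terms linear in $A_j$ come from
$$
\varepsilon^{2d-1-j}\big(j\cos j\theta\,A_j\xi-\varepsilon\sin\theta\sin j\theta\,(\xi^\top A_j\xi)\,c\big)\exp(\varepsilon L\cos\theta).
$$
The mean $\langle\cos j\theta\cos^i\theta\rangle$ is zero for $i<j$ and equals $2^{-j}$ for $i=j$. Integration by parts gives
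$$
\langle\sin\theta\sin j\theta\cos^{i-1}\theta\rangle=\frac ji\,\langle\cos j\theta\cos^i\theta\rangle .
$$
The terms linear in $e$ are handled in the same way. All orders below $\varepsilon^{2d-1}$ vanish, and the leading term of the fast current is $\widetilde G(\xi)\varphi$, where
$$
\widetilde G(\xi)=\tfrac12\big(Le-(e\cdot\xi)c\big)+\sum_{j=1}^{d-1}\frac{L^jA_j\xi-L^{j-1}(\xi^\top A_j\xi)\,c}{2^j\,(j-1)!}. \tag{9}
$$

**Step 3: the loops span all circulations.** Choose $\binom{n+d-2}{d-1}$ vectors $c_i$ such that the powers $(c_i\cdot\xi)^{d-1}$ span the homogeneous polynomials, or forms, of degree $d-1$. By differentiation, their $j$th powers span the forms of degree $j$ for each $j\le d-1$. Use one loop for each $c_i$, for a total of $N(n,d)$ components.

The first terms in (9) span the linear solutions of (8). By bilinearity, the $j$th summands span all fields
$$
\mathcal B(g,q)=\tfrac12g\nabla q-\tfrac1jq\nabla g,
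$$
where $g$ is a form of degree $j$, $q$ is a quadratic form, and gradients are taken in $\xi$. For linear forms $L,M_1,M_2$, direct differentiation gives
$$
\mathcal B(L^{j-1}M_1,LM_2)-\mathcal B(L^{j-1}M_2,LM_1)=\big(\tfrac12+\tfrac1j\big)L^j(M_1\nabla M_2-M_2\nabla M_1).
$$
The span therefore contains $g\,(\xi_\alpha\nabla\xi_\beta-\xi_\beta\nabla\xi_\alpha)$ for every form $g$ of degree $j$ and all indices $\alpha,\beta$.

If $G$ is homogeneous of degree $j+1$ and satisfies (8), Euler's identity gives
$$
(j+2)G=\sum_{\alpha<\beta}(\partial_\alpha G_\beta-\partial_\beta G_\alpha)(\xi_\alpha\nabla\xi_\beta-\xi_\beta\nabla\xi_\alpha).
$$
Thus suitable data $(e,A_j)$ for the loops make their average leading term equal to any prescribed solution of (8) of degree at most $d$.

**Step 4: convergence of the cost.** We may assume that the data in Steps 1–3 are smooth in $t$. To see this, approximate $G_t$ uniformly by a measurable function that takes finitely many of its values. Choose data for each value and mollify them in time. By dominated convergence in (1)–(3), this changes the cost arbitrarily little.

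The derivatives of $m_t$, $S_t$ and the data contribute $(\dot m+\frac12\dot S\xi)\varphi$ to the current, up to order $\varepsilon$. Replace every component of $Q$ in this way, and call the resulting density and current $p^\varepsilon$ and $J^\varepsilon$.

Derivatives of a Gaussian density in its parameters are polynomials times that density. Moreover, $|\log(\varphi_{\mu,\delta}/\varphi)|\le C\varepsilon(1+|x|^2)$. Taylor's theorem in $\varepsilon$, with the phase held fixed, therefore gives
$$
|J^\varepsilon-J|+|\nabla p^\varepsilon-\nabla p|\le C\varepsilon(1+|x|)^Ce^{C\varepsilon|x|^2}p,\qquad|\log(p^\varepsilon/p)|\le C\varepsilon(1+|x|^2),
$$
uniformly in the phase and in almost every $t$.

The drifts (4) thus converge pointwise and are bounded by $C(1+|x|)^Ce^{C\varepsilon|x|^2}$. Also $p^\varepsilon\le Ce^{-|x|^2/C}$. Dominated convergence in (1)–(3) shows that the cost converges to that of $Q$. $\square$

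## Appendix B. Proof of Proposition 6

For the upper bound, keep the $k-1$ largest rotation blocks in the normal form of $\Omega$, and call the result $\Omega'$. The stationary component $\gamma$ with circulation $\Omega'x$ costs $\frac T4\|\Omega-\Omega'\|_F^2$. Now apply Theorem 4.

For the lower bound, fix $Q\in\mathcal Q_k^0$ and a time at which its parameters are differentiable. Let $\bar m$ and $\Sigma$ be the mean and covariance of $p$. The vectors $m^\ell-\bar m$ span at most $k-1$ dimensions. Let $P$ project onto their orthogonal complement, and put $A=P\Omega P$. Then $\Omega-A$ has rank at most $2k-2$, so the Eckart–Young theorem gives
$$
\|A\|_F^2\ge\sum_{i>2k-2}\omega_i^2 .
$$

Since $A$ is antisymmetric and annihilates each $m^\ell-\bar m$,
$$
\int A(x-\bar m)\cdot J\,dx=\sum_\ell\nu_\ell\Big(A(m^\ell-\bar m)\cdot\dot m^\ell+\tfrac12\operatorname{tr}(A^\top\dot S^\ell)\Big)=0 .
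$$

Put $\tau=(1+18\omega_1^2)^{-1}$ and $G=\tau(A^\top\Omega+\Omega^\top A)-\tau^2A^\top A$. The operator norm of $G$ is at most $3\tau\omega_1^2<1$, so we may define $H=I_n-(I_n+G)^{1/2}$.

Use the inequality $|z|^2\ge2z\cdot\psi-|\psi|^2$, first with $\psi=\tau A(x-\bar m)$ and then with $\psi=H(x-\bar m)$. This gives
$$
\|\Omega x-v\|_p^2\ge\operatorname{tr}(G\Sigma),\qquad\mathcal I(p)\ge\operatorname{tr}\big((2H-H^2)\Sigma\big)-2\operatorname{tr}H .
$$
We have $2H-H^2=-G$, and $2(\sqrt{1+g}-1)\ge g-g^2$ for $g\ge-1$. Therefore
$$
\|\Omega x-v\|_p^2+\mathcal I(p)\ge\operatorname{tr}G-\|G\|_F^2\ge(\tau-9\tau^2\omega_1^2)\|A\|_F^2\ge\frac\tau2\|A\|_F^2 .
$$
Lemma 3 completes the proof. $\square$

## Appendix C. Proof of Theorem 7

We choose $b$ at random from a space of dimension of order $n^{d+1}$. We then show that the regularized projections of all mixture velocities onto this space form a set with a small covering number.

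### C.1 A random circulation

For every $A\subset\{1,\dots,n\}$ with $|A|=d+1$, take numbers $(z_{A,i})_{i\in A}$ that sum to zero. These arrays form a Euclidean space of dimension $D=d\binom n{d+1}$, which we identify with $\mathbb R^D$. With $s=|x|^2/n$, define
$$
\hat b_{z,i}(x)=\sum_{A\ni i}z_{A,i}\prod_{j\in A\setminus\{i\}}x_j,\qquad\chi(x)=e^{-d(s-1)/2},\qquad b_z=\chi\,\hat b_z .
$$
Both $\hat b_z$ and $b_z$ are divergence free and orthogonal to $x$. Each monomial is odd in at least two coordinates, so $b_z$ is orthogonal in $L^2(\gamma)$ to all affine fields.

We have $\|\hat b_z\|_\gamma^2=|z|^2$ and $\mathbb E_\gamma\|\nabla\hat b_z\|_F^2=d|z|^2$. Under $\gamma$, the radius is independent of the direction, and $s\to1$ in every $L^q$ with $q<\infty$. Since $\hat b_z$ is homogeneous and $|\nabla\chi|^2=d^2s\chi^2/n$, it follows that
$$
\|b_z\|_\gamma^2=(1+o(1))|z|^2,\qquad\mathbb E_\gamma\|\nabla b_z\|_F^2=(1+o(1))\,d|z|^2, \tag{10}
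$$
uniformly in $z$.

Let $z_i$ be the symmetric tensor with $\hat b_{z,i}(x)=\langle z_i,x^{\otimes d}\rangle/\sqrt{d!}$. Then $\sum_i|z_i|^2=|z|^2$. For a matrix $R\succeq0$, put
$$
|z|_R^2=\sum_i\langle z_i,R^{\otimes d}z_i\rangle .
$$
This quantity is increasing in $R$. It is the squared norm of the highest Hermite component of $\hat b_z$ under $\mathcal N(m,R)$, for any $m$. Hence
$$
\|\hat b_z\|_{\mathcal N(m,R)}^2\ge|z|_R^2 . \tag{11}
$$

Let $\beta$ be a standard Gaussian vector in $\mathbb R^D$. For fixed $i$, the coefficients $\beta_{A,i}$ are independent with variance $d/(d+1)$. Writing $R_E$ for the principal submatrix indexed by $E$, we get
$$
\mathbb E|\beta|_R^2=\frac D{\binom nd}\sum_{|E|=d}\operatorname{perm}R_E\ \ge\ \frac D{\binom nd}\sum_{|E|=d}\det R_E\ \ge\ D(\det R)^{d/n}. \tag{12}
$$
The first inequality is Schur's inequality for positive semidefinite matrices. The second is the arithmetic–geometric mean inequality for the products of $d$ eigenvalues of $R$.

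### C.2 A covering lemma

**Lemma 12.** *Let $1\le P<D$. Let $\Gamma:\mathbb R^P\to\mathbb R^{D\times D}$ and $g:\mathbb R^P\to\mathbb R^D$ be polynomial maps of degree at most $\Delta\geq 1$, with $\Gamma$ everywhere invertible. Put $F=\Gamma^{-1}g$. For $K,\eta>0$, the set*
$$
F(\mathbb R^P)\cap\{|z|\le K\sqrt D\}
$$
*can be covered by $(CD/P)^{3P}$ balls of radius $\eta\sqrt D$, where $C$ depends only on $\Delta,K,\eta$.*

*Proof.* By Sard's theorem there is $z^0\in\mathbb R^D$ such that, for every index set $E$, every $t\in z^0_E+\eta\mathbb Z^E$ is a regular value of $F_E=(F_i)_{i\in E}$. The sets $M_{E,t}=F_E^{-1}(t)$ are smooth submanifolds, closed in $\mathbb R^P$, and they are empty if $|E|>P$. For $E=\emptyset$, the set is $\mathbb R^P$.

Take a point of the set to be covered, and a closed cube of the lattice $z^0+\eta\mathbb Z^D$ containing it. Choose a face of least dimension that meets $F(\mathbb R^P)$, and let $\{z_E=t\}$ be its affine hull. The image of $F$ misses the relative boundary of this face. The preimage of the face is therefore both open and closed in $M_{E,t}$, so it contains a connected component.

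Cubes have diameter $\eta\sqrt D$. It thus suffices to use one ball for each component of each $M_{E,t}$ with $|t|\le(K+\eta)\sqrt D$. By a volume comparison, the number of these pairs $(E,t)$ is at most
$$
1+\sum_{j=1}^P\binom Dj(CD/j)^{j/2}\le(C'D/P)^{3P/2}. \tag{13}
$$

Fix a pair with $|E|=j$. For almost every $\theta_0$, the function $|\theta-\theta_0|^2$ has only nondegenerate critical points on $M_{E,t}$ (Milnor, 1963, Theorem 6.6). It attains a minimum on each component.

Identify $M_{E,t}$ with the set of pairs $(\theta,z_{E^c})$ that satisfy $\Gamma(\theta)z=g(\theta)$, where $z_E=t$. These $D$ constraints have independent differentials, because $\Gamma$ is invertible and $t$ is a regular value. Each critical point therefore gives a nonsingular zero of the gradient of
$$
|\theta-\theta_0|^2+\mu\cdot(\Gamma(\theta)z-g(\theta))
$$
in the three groups of variables $(\theta,z_{E^c},\mu)$. The gradient system consists of:

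- $D$ equations of degrees at most $(\Delta,1,0)$;
- $D-j$ equations of degrees at most $(\Delta,0,1)$;
- $P$ equations of degrees at most $(\Delta,1,1)$.

The multihomogeneous Bézout theorem (Morgan and Sommese, 1987) bounds the number of isolated complex solutions of such a system by the coefficient of $\alpha_1^P\alpha_2^{D-j}\alpha_3^D$ in
$$
(\Delta\alpha_1+\alpha_2)^D(\Delta\alpha_1+\alpha_3)^{D-j}(\Delta\alpha_1+\alpha_2+\alpha_3)^P .
$$
Choose the $P$ factors that contribute $\alpha_1$. The remaining factors allow at most $2^P$ choices. The coefficient is therefore at most
$$
(2\Delta)^P\binom{2D+P}P\le(6e\Delta D/P)^P .
$$
Multiplying by (13) proves the lemma. $\square$

### C.3 A uniform bound at one time

Let $p=\sum_{\ell\le k}\nu_\ell p^\ell$ be a Gaussian mixture, and put $\kappa_\ell=\mathrm{KL}(p^\ell\|\gamma)$. Since $p\ge\nu_\ell p^\ell$, the Gaussian logarithmic Sobolev inequality gives
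$$
\sum_\ell\nu_\ell\kappa_\ell\le\mathrm{KL}(p\|\gamma)+\log k\le\tfrac12\mathcal I(p)+\log k. \tag{14}
$$

**Lemma 13.** *Fix $1\le r<d$ and $\varepsilon>0$. There is $c>0$ such that the following holds with probability tending to one. For every mixture $p$ of $k\le cn^{d-r}$ nondegenerate Gaussians, and every $v=\sum_\ell\nu_\ell v^\ell p^\ell/p$ with polynomial fields $v^\ell$ of degree at most $r$,*
$$
\|b_\beta-v\|_p^2\ge D\Big(1-\varepsilon-\frac dn\,\mathcal I(p)\Big).
$$

*Proof.* Fix a small $\lambda\in(0,1)$. Put $\eta=\lambda^{d+1}/10$ and $K=2+2\lambda^{-1/2}$. We work on the event $|\beta|^2\le2D$. We may assume that $\|b_\beta-v\|_p^2\le D$ and $\mathcal I(p)\le n/d$, since otherwise the claim is immediate.

*Step 1: projection.* Let $z^*$ minimize $\|b_z-v\|_p^2+\lambda|z|^2$. Expanding this quadratic function about its minimum gives
$$
\|b_{\beta-z^*}\|_p^2+\lambda|\beta-z^*|^2\le\|b_\beta-v\|_p^2+2\lambda D. \tag{15}
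$$
In particular, $|z^*|\le K\sqrt D$.

We have $z^*=(\Gamma_0+\lambda I_D)^{-1}g$, where $z^\top\Gamma_0z=\|b_z\|_p^2$ and $g\cdot z=\int b_z\cdot v\,p$. Both $\chi^2p^\ell$ and $\chi p^\ell$ are multiples of Gaussian densities. Thus, with $\zeta\sim\gamma$,
$$
z^\top\Gamma_0z=\sum_\ell\alpha_\ell^2\,\mathbb E|\hat b_z(c_\ell+A_\ell\zeta)|^2,\qquad g\cdot z=\sum_\ell\mathbb E\big[\hat b_z(c_\ell'+A_\ell'\zeta)\cdot q_\ell(\zeta)\big]
$$
for some scalars $\alpha_\ell$, vectors $c_\ell,c'_\ell$, matrices $A_\ell,A'_\ell$, and polynomial fields $q_\ell$ of degree at most $r$.

Regard all of these as independent real parameters, padding the sums with zero terms to length $\lfloor cn^{d-r}\rfloor$. Their number is $P\le C_{d,r}\,cD$. Both $\Gamma_0$ and $g$ are polynomial in the parameters, of degree at most $2d+2$, and $\Gamma_0\succeq0$ everywhere.

By Lemma 12, $z^*$ lies within $\eta\sqrt D$ of a deterministic set $\mathcal C$ with
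$$
\log|\mathcal C|\le3P\log(CD/P).
$$
We may take $\mathcal C$ inside the ball of radius $(K+1)\sqrt D$. Choose $c$ so small that $P<D$ and $\log|\mathcal C|\le\eta^2\lambda^dD/4$.

*Step 2: concentration.* Fix $z\in\mathcal C$ and $0\preceq R\preceq\lambda^{-1}I_n$. The function $\beta\mapsto|\beta-z|_R$ is $\lambda^{-d/2}$-Lipschitz, and its mean square is at least $\mathbb E|\beta|_R^2$. The Gaussian Poincaré and concentration inequalities give, for large $n$,
$$
\mathbb P\Big(|\beta-z|_R<(\mathbb E|\beta|_R^2)^{1/2}-2\eta\sqrt D\Big)\le e^{-\eta^2\lambda^dD/2}.
$$

On this set of matrices, $R\mapsto R^{\otimes d}$ is $d\lambda^{1-d}$-Lipschitz in operator norm. Hence there is a net of $e^{O(n^2)}$ such matrices for which passing to the nearest net point changes each of $|\beta-z|_R$ and $(\mathbb E|\beta|_R^2)^{1/2}$ by at most $\eta\sqrt D$.

Since $d\ge2$, we have $n^2=o(D)$. Take a union bound over $\mathcal C$ and the net. With probability tending to one, for all $z^*$ and $R$ under consideration,
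$$
|\beta-z^*|_R\ge(\mathbb E|\beta|_R^2)^{1/2}-5\lambda^{-d/2}\eta\sqrt D .
$$
Using $\mathbb E|\beta|_R^2\le\lambda^{-d}D$, the choice of $\eta$, and (12), we obtain
$$
|\beta-z^*|_R^2\ge D\big((\det R)^{d/n}-\lambda\big). \tag{16}
$$

*Step 3: the cost of changing the marginal.* Consider a component $p^\ell=\mathcal N(m,S)$. The measure $\chi^2p^\ell$ has mass $M_\ell\le e^d$ and is proportional to a Gaussian with covariance $(S^{-1}+\frac{2d}nI_n)^{-1}$. For $n\ge2d/\lambda$, this covariance dominates $R_\ell=(S^{-1}+\lambda I_n)^{-1}$. By (11) and (16),
$$
\|b_{\beta-z^*}\|_{p^\ell}^2\ge D\big(M_\ell(\det R_\ell)^{d/n}-e^d\lambda\big).
$$

Jensen's inequality and $\log(1+x)\le x$ give
$$
\log M_\ell\ge-\frac dn\big(|m|^2+\operatorname{tr}S-n\big),\qquad\log\det R_\ell\ge\log\det S-\lambda\operatorname{tr}S .
$$
Recall that $2\kappa_\ell=|m|^2+\operatorname{tr}S-n-\log\det S$. Since $2\log x\le x$, we also have $\operatorname{tr}S\le4\kappa_\ell+2n$. Consequently,
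$$
M_\ell(\det R_\ell)^{d/n}\ge\exp\Big(-\frac dn(2\kappa_\ell+\lambda\operatorname{tr}S)\Big)\ge1-2d\lambda-\frac dn(2+4\lambda)\kappa_\ell .
$$

Sum over $\ell$ with the weights $\nu_\ell$, and use (14), (15) and $\mathcal I(p)\le n/d$. This gives
$$
\frac1D\|b_\beta-v\|_p^2\ge1-\frac dn\mathcal I(p)-(4+2d+e^d)\lambda-\frac{6d\log k}n .
$$
Choosing $\lambda$ small in terms of $d$ and $\varepsilon$ proves the lemma. $\square$

### C.4 Completion of the proof

Put $b=\tau b_\beta$, with $\tau>0$ chosen so that $\mathbb E_\gamma\|\nabla b\|_F^2=n$. Orthogonality to affine fields gives $\mathbb E_\gamma\nabla b=0$, so $\mathcal E(\Pi)=nT$. With probability tending to one, $|\beta|^2=(1+o(1))D$. By (10), we then have
$$
\tau^2D=(1+o(1))\frac nd,\qquad\|b\|_\gamma^2=(1+o(1))\frac nd . \tag{17}
$$

*The Lipschitz constant.* At unit vectors $x^0,\dots,x^d$, the multilinear form
$$
\sum_ix_i^0\,\langle\beta_i,x^1\otimes\dots\otimes x^d\rangle
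$$
is centered Gaussian with variance at most one. A union bound over nets of mesh $1/(2d+2)$ shows that its norm is $O(\sqrt n)$ with probability tending to one. Since $\tau=O(n^{-d/2})$,
$$
\|\nabla b(x)\|_{\mathrm{op}}\le C\big(s^{(d-1)/2}+s^{(d+1)/2}\big)e^{-d(s-1)/2}\le C_d .
$$

For each large $n$, fix a realization of $\beta$ with these properties. By a diagonal choice, we may also require the conclusion of Lemma 13 for every $1\le r<d$ and for $\varepsilon=1,\frac12,\dots,\frac1{j_n}$, where $j_n\to\infty$.

*Part 1.* Let $r\ge1$ and $k=o(n^{d-r})$. Apply Lemma 13 to $v/\tau$ and use (17). Uniformly over $\mathcal Q_k^r$ and over time,
$$
\|b-v\|_p^2+\mathcal I(p)\ge(1-o(1))\Big((1-o(1))\frac nd-\mathcal I(p)\Big)_++\mathcal I(p)\ge(1-o(1))\frac nd .
$$
Lemma 3 gives the lower bound. The case $r=0$ follows from $\mathcal Q_k^0\subset\mathcal Q_k^1$. The process with $p=\gamma$ and $v=0$ costs $\frac T4\|b\|_\gamma^2$, which matches the lower bound by (17).

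*Part 2.* Let $\tilde\gamma=\mathcal N(0,(1+d/n)^{-1}I_n)$. Then $b\gamma=c_0\hat b_\beta\tilde\gamma$ for a constant $c_0$, and $\hat b_\beta$ is a circulation of $\tilde\gamma$.

Take the stationary mixture $p=(1-\varepsilon)\gamma+\varepsilon\tilde\gamma$, with circulation $c_0\hat b_\beta/\varepsilon$ on the second component only. Its velocity is $v=b\gamma/p$. As $\varepsilon\to0$, we have $p/\gamma\to1$ and $\nabla\log(p/\gamma)\to0$ uniformly. By Lemma 3, the cost tends to zero. Theorem 4, with degrees $0$ and $d$, gives $V_{N(n,d)+1}=0$. $\square$

## Appendix D. Proof of Theorem 10

Fix a time, and let $\zeta\sim\gamma$. Put $X^\ell=m^\ell+(S^\ell)^{1/2}\zeta$ and
$$
\varrho^2=\sum_\ell\nu_\ell\,\mathbb E|X^\ell-\zeta|^2,\qquad K_t=\sum_\ell\nu_\ell\|v^\ell\|_{p^\ell}^2 .
$$
The inequality $(\sqrt x-1)^2\le x-1-\log x$ gives $\mathbb E|X^\ell-\zeta|^2\le2\kappa_\ell$. By (14), $\varrho^2\le\mathcal I(p)+2\log k$.

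Each $v^\ell(X^\ell)$ is affine in $\zeta$, so it is orthogonal to $b(\zeta)$. Hence
$$
\int b\cdot v\,p=\sum_\ell\nu_\ell\,\mathbb E\big[(b(X^\ell)-b(\zeta))\cdot v^\ell(X^\ell)\big]\le C_d\,\varrho\sqrt{K_t}.
$$
It follows that
$$
\|b\|_\gamma^2\le2\|b\|_p^2+2C_d^2\varrho^2\le2\|b-v\|_p^2+4C_d\,\varrho\sqrt{K_t}+2C_d^2\varrho^2 .
$$

Put $U=\mathrm{KL}(Q\|\Pi)+T\log k$. By Lemma 3, the time integrals of $\|b-v\|_p^2$ and of $\varrho^2$ are each at most $4U$. Integrating, and using (17) and the Cauchy–Schwarz inequality, we obtain for large $n$
$$
\frac{nT}{2d}\le8(1+C_d^2)\,U+8C_d\sqrt{U\mathcal K}.
$$
One of the two terms on the right is at least $nT/(4d)$, which proves the theorem. $\square$
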